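\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof and a correction of the convergence guarantee for iterative thresholding with suboptimal feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Null space tuning with hard thresholding and suboptimal feedback (NST+HT+subOptFB) recovers sparse signals without solving a least-squares problem at each step. Song, Li and Han stated a geometric error bound for this algorithm and for its adaptive version, which keeps $k$ entries at step $k$. This article treats both by one short argument, consisting of two identities and one elementary thresholding inequality. The contraction factor improves by at least $\sqrt2$, and for $s$-sparse signals the condition $\gamma_{2k+s-1}<\sqrt2/4$ is relaxed to $\gamma_{k+s}<1/2$. The adaptive bound as originally printed is false: we give a counterexample for every $s\geq2$ and $k\geq1$. It lacks a term accounting for the first $s-1$ iterations, and we prove it with that term restored. The printed bound follows unchanged when the sparsity is known, when $s=1$, and when $k$ is large enough in an explicit sense.
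\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressive sensing, a vector $x\in\mathbb{R}^N$ with at most $s$ nonzero entries has to be reconstructed from the data
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\mathbb{R}^{M\times N}$ has rank $M<N$ and $e$ is an unknown error.

Thresholding methods are among the cheapest ways of doing so. Blumensath and Davies \cite{BD} analyzed iterative hard thresholding under the restricted isometry property (RIP) of \cite{CT}. Hard thresholding pursuit \cite{F} adds a least-squares step, and its graded form \cite{BFH} lets the support grow so that $s$ need not be known. Li, Liu and Mi \cite{LLM} introduced null space tuning (NST) with feedbacks, together with a preconditioned RIP (P-RIP). Song, Li and Han \cite{SLH} studied the suboptimal feedback, in which a scalar takes the place of an inverse Gram matrix. Their main result, \cite[Theorem 3.2]{SLH}, is an error bound for the adaptive scheme AdptNST+HT+subOptFB. Its proof uses four lemmas and centers on estimating the part of $x$ missed by the current support. The later analysis \cite{HLS} of the exact feedback with general support sizes takes the same route. We know of no simpler published proof for the suboptimal feedback.

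The purpose of this article is to give one. Its main device is due to Blumensath and Davies \cite{BD}: the thresholded vector is compared with $x$ on the union of their supports (see also \cite[Lemma A.1]{CM}). As we recall, \cite{LLM} treats NST without feedback in this manner, with rate $2\gamma_{3s}$. We combine this device with the observation that the P-RIP is just a norm bound on the columns of the projection onto $\ker A$. This removes the auxiliary lemmas and lowers the order of the constants. For the noiseless iteration without feedback, a condition of order $2s$ already appears in the work of Hesse, Luke and Neumann \cite[Corollary 3.13]{HLN}.

The statement of \cite[Theorem 3.2]{SLH} needs a correction. Its proof applies \cite[Lemma 3.1]{SLH}, which requires at least $s$ selected indices, at every iteration, although the first $s-1$ iterations select fewer. Section IV shows that the resulting inequality is false. We therefore prove it with one additional term, which comes only from those iterations. Our theorem contains, with better constants, the one-step estimate of \cite{SLH} at every iteration where that lemma applies, as well as all of \cite[Corollary 3.3]{SLH}. References to \cite{SLH} are to the arXiv text; we have not compared it with any journal version.

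We use the following notation. The support of $x$ is $S$, with $|S|\le s$ and $s\geq1$. For an index set $T$ with complement $T^c$, the vector $u_T$ is $u$ with the entries outside $T$ set to zero. Likewise, $C_T$ is the matrix $C$ with the columns outside $T$ set to zero, and $C_T^*=(C_T)^*$, so that $C_T^*w=(C^*w)_T$. Finally, $\sigma_t(x)=\min_{|U|\leq t}\|x_{U^c}\|_2$, which vanishes for $t\geq s$.

\section{Preliminary results}
This section describes the algorithms, defines the constants, and records the guarantee stated in \cite{SLH}.

\subsection{Problem statements}
Put $B=(AA^*)^{-1}A$, so that $\PP=I-B^*A$ projects orthogonally onto $\ker A$. Fix $\lambda>0$, support sizes $t_0,t_1,\dots$, and $x^0$ with $Ax^0=y$. For $k\geq0$, let $T_k$ index $t_k$ entries of $x^k$ of largest magnitude, with ties broken arbitrarily, and set
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&\mu^k=x^k_{T_k}+\lambda^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c},\\
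&x^{k+1}=x^k+\PP(\mu^k-x^k).
\end{aligned}
\right.
\end{equation}
The vector $\mu^k$ is supported in $T_k$. The choice $t_k=s$ is NST+HT+subOptFB. The choice $t_k=k$, for which $\mu^0=0$, is AdptNST+HT+subOptFB.

Since $A\PP=0$, we have $Ax^k=y$ for all $k$. Hence $(I-\PP)(x^k-x)=B^*e$ and $A_{T_k^c}x^k_{T_k^c}=A(x-x^k_{T_k})+e$. Substitution in (\ref{alg}) gives the two identities
\begin{align}
x^{k+1}-x&=\PP(\mu^k-x)+B^*e,\label{tune}\\
x-\mu^k&=(I-\lambda^{-1}A_{T_k}^*A)(x-x^k_{T_k})-\lambda^{-1}A_{T_k}^*e.\label{feed}
\end{align}

\subsection{The RIP and P-RIP constants}
\begin{definition}
\cite{CT,LLM,SLH} The constants $\delta_n=\delta_n(A)$ and $\gamma_n$ are the least numbers for which every $n$-sparse vector $u$ satisfies
\begin{equation*}
\big|\|Au\|_2^2-\|u\|_2^2\big|\leq\delta_n\|u\|_2^2,
\qquad
(1-\gamma_n)\|u\|_2^2\leq\|(AA^*)^{-1/2}Au\|_2^2 .
\end{equation*}
In addition, $\theta_n=\delta_n(B)$.
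\end{definition}

All three are nondecreasing in $n$. Because $\|\PP u\|_2^2=\langle u,\PP u\rangle=\|u\|_2^2-\|(AA^*)^{-1/2}Au\|_2^2$, the definition gives
\begin{equation}\label{norms}
\|A_R\|_2\leq\sqrt{1+\delta_n},\qquad
\|B_R\|_2\leq\sqrt{1+\theta_n},\qquad
\|\PP_R\|_2\leq\sqrt{\gamma_n}\qquad(|R|\leq n).
\end{equation}
The adjoints have the same norms. No other property of the constants enters the proof of the main theorem.

\subsection{The guarantee of Song, Li and Han}
For an order $m$ with $\delta_m<1$, write $b_m=(1+\delta_m)^{3/2}/\sqrt{1-\delta_m}$ and
\begin{equation*}
\rho_m=2\sqrt2\,\gamma_m\Big(1+\frac{b_m}{\lambda}\Big),\qquad
\kappa_m=(1+\sqrt2)\Big(1+\frac{b_m}{\lambda}\Big)\sqrt{1+\theta_m}+\frac{1+\delta_m}{\lambda\sqrt{1-\delta_m}}.
\end{equation*}
The hypotheses in \cite{SLH} are
\begin{equation}\label{oldhyp}
\gamma_m<\frac{\sqrt2}{4},\qquad \lambda>\frac{2\sqrt2\,\gamma_m b_m}{1-2\sqrt2\,\gamma_m},
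\end{equation}
which together are equivalent to $\rho_m<1$. The asserted conclusion is
\begin{equation}\label{old}
\|x-\mu^k\|_2\leq\rho_m^k\|x-\mu^0\|_2+\kappa_m\frac{1-\rho_m^k}{1-\rho_m}\|e\|_2 .
\end{equation}
Here $m=2k+s-1$ for AdptNST+HT+subOptFB \cite[Theorem 3.2]{SLH}, and $m=3s$ for NST+HT+subOptFB \cite[Corollary 3.3]{SLH}.

\section{The convergence analysis}
We first prove an error bound for arbitrary support sizes, and then specialize it to the two schemes.

\subsection{The main result}
The only lemma is the thresholding inequality of \cite{BD}, written so as to allow $t<s$.

\begin{lemma}\label{thr}
Let $T$ index $t$ entries of largest magnitude of $z\in\mathbb{R}^N$, and let $R=S\cup T$. Then
\begin{equation*}
\|x-z_T\|_2\leq2\|(z-x)_R\|_2+\sigma_t(x).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Choose $U\subseteq S$ with $|U|\leq t$ and $\|x_{U^c}\|_2=\sigma_t(x)$. Both $T$ and $U$ lie in $R$, and $\|z_T\|_2\geq\|z_U\|_2$. Therefore
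\begin{equation*}
\|z_{R\setminus T}\|_2\leq\|z_{R\setminus U}\|_2\leq\|(z-x)_R\|_2+\sigma_t(x).
\end{equation*}
The claim follows from $x-z_T=z_{R\setminus T}-(z-x)_R$.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $y=Ax+e$ with $x$ $s$-sparse, and suppose that $t_0,\dots,t_k\leq t$. Put $n=s+t$ and
\begin{equation*}
c=1+\frac{1+\delta_n}{\lambda},\qquad r=2c\gamma_n,\qquad
\tau=2c\sqrt{1+\theta_n}+\frac{\sqrt{1+\delta_n}}{\lambda}.
\end{equation*}
Then the iterates (\ref{alg}) satisfy
\begin{equation}\label{step}
\|x-\mu^j\|_2\leq r\|x-\mu^{j-1}\|_2+\tau\|e\|_2+c\,\sigma_{t_j}(x)\qquad(1\leq j\leq k).
\end{equation}
In particular, if $\gamma_n<1/2$ and $\lambda>2\gamma_n(1+\delta_n)/(1-2\gamma_n)$, that is, if $r<1$, then
\begin{equation}\label{new}
\|x-\mu^k\|_2\leq r^k\|x-\mu^0\|_2+\tau\frac{1-r^k}{1-r}\|e\|_2+c\sum_{j=1}^{k}r^{k-j}\sigma_{t_j}(x).
\end{equation}
\end{theorem}

\begin{IEEEproof}
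The sets $R=S\cup T_j$ and $Q=S\cup T_{j-1}$ have at most $n$ elements. Since $\PP=\PP^*\PP$ and $\mu^{j-1}-x$ is supported in $Q$, (\ref{tune}) and (\ref{norms}) give
\begin{equation*}
\|(x^j-x)_R\|_2=\|\PP_R^*\PP_Q(\mu^{j-1}-x)+B_R^*e\|_2
\leq\gamma_n\|x-\mu^{j-1}\|_2+\sqrt{1+\theta_n}\,\|e\|_2 .
\end{equation*}
By Lemma \ref{thr},
\begin{equation*}
\|x-x^j_{T_j}\|_2\leq2\|(x^j-x)_R\|_2+\sigma_{t_j}(x).
\end{equation*}
Since $x-x^j_{T_j}$ is supported in $R$ and $\|A_{T_j}^*A_R\|_2\leq1+\delta_n$, (\ref{feed}) gives
\begin{equation*}
\|x-\mu^j\|_2\leq c\,\|x-x^j_{T_j}\|_2+\lambda^{-1}\sqrt{1+\delta_n}\,\|e\|_2 .
\end{equation*}
These three inequalities combine to (\ref{step}), and iterating (\ref{step}) yields (\ref{new}).
\end{IEEEproof}

\subsection{Comparison with the earlier guarantee}
The proof above does not estimate the missed part $x_{T_j^c}$, does not split $\PP$ into diagonal and off-diagonal blocks, and does not use the lower RIP bound of $A$. Its constants are nevertheless smaller than those of \cite{SLH}. Indeed, for $m\geq n$ with $\delta_m<1$ we have $c\leq1+b_m/\lambda$, and a termwise comparison gives
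\begin{equation}\label{compare}
r\leq\rho_m/\sqrt2,\qquad \tau\leq\kappa_m .
\end{equation}

\begin{corollary}\label{adaptive}
Consider AdptNST+HT+subOptFB at a step $k\geq1$, and assume (\ref{oldhyp}) with $m=2k+s-1$. Write $\rho=\rho_m$, $\kappa=\kappa_m$ and $c=1+(1+\delta_{k+s})/\lambda$.

(a) The bound (\ref{old}) holds after adding $c\sum_{j=1}^{\min\{k,s-1\}}(\rho/\sqrt2)^{k-j}\sigma_j(x)$ to its right side. For $s=1$ this sum is empty.

(b) If $k\geq s$, then (\ref{old}) holds with the iterations counted from $\mu^{s-1}$:
\begin{equation*}
\|x-\mu^k\|_2\leq\rho^{k-s+1}\|x-\mu^{s-1}\|_2+\kappa\frac{1-\rho^{k-s+1}}{1-\rho}\|e\|_2 .
\end{equation*}

(c) If $k\geq s$, then
\begin{equation}\label{delay}
\|x-\mu^k\|_2\leq4c\Big(\frac{\rho}{\sqrt2}\Big)^{k-s+1}\|x-\mu^0\|_2+\kappa\frac{1-\rho^k}{1-\rho}\|e\|_2 .
\end{equation}
In particular, (\ref{old}) holds unchanged if also $2^{(k-s+1)/2}\rho^{s-1}\geq4c$.
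\end{corollary}

\begin{IEEEproof}
Apply Theorem \ref{main} with $t=k$. Then $n=k+s\leq m$, so (\ref{compare}) holds. As $\sigma_j(x)=0$ for $j\geq s$, part (a) follows from (\ref{new}), and part (b) from (\ref{step}) for $j=s,\dots,k$. For (c), use $\sigma_j(x)\leq\|x\|_2=\|x-\mu^0\|_2$, $c\geq1$ and $r<3/4$. The terms of (\ref{new}) that do not contain $e$ then total at most $c\sum_{j=0}^{s-1}r^{k-j}\|x\|_2\leq4c\,r^{k-s+1}\|x\|_2$.
\end{IEEEproof}

\begin{corollary}
For NST+HT+subOptFB, the hypotheses (\ref{oldhyp}) with $m=3s$ imply (\ref{old}) for all $k\geq1$. If $AA^*=I$, then $\delta_{2s}\leq1/4$ and $\lambda>5/4$ suffice for $r<1$.
\end{corollary}

\begin{IEEEproof}
Take $t=s$ and $n=2s$. The sum in (\ref{new}) vanishes, and (\ref{compare}) gives (\ref{old}). If $AA^*=I$, then $\gamma_n=\theta_n=\delta_n$, so the stated conditions give $r\leq\frac12(1+\frac{5}{4\lambda})<1$.
\end{IEEEproof}

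For Parseval frames, the corresponding conditions in \cite{SLH} are $\delta_{3s}\leq1/4$ and $\lambda>3.9$.

Any $M+1$ columns of $A$ are dependent, so $\gamma_{M+1}=1$. With $t_k=k$, the hypotheses here and in \cite{SLH} can thus hold for only finitely many $k$. To obtain a limit, one can cap the support size by taking $t_k=\min\{k,t\}$ with $t\geq s$. If $r<1$, then (\ref{new}) gives $\limsup_{k\to\infty}\|x-\mu^k\|_2\leq\tau\|e\|_2/(1-r)$.

\section{An explicit example}
This section shows that the correction to (\ref{old}) cannot be avoided. Let $\one\in\mathbb{R}^N$ be the all-ones vector, and let the rows of $A\in\mathbb{R}^{(N-1)\times N}$ be an orthonormal basis of $\one^\perp$. Then
\begin{equation*}
AA^*=I,\qquad \PP=I-A^*A=\tfrac1N\one\one^*,\qquad \gamma_n=\delta_n=n/N\quad(n\leq N).
\end{equation*}
Run AdptNST+HT+subOptFB with $\lambda=2$, $e=0$ and $x=\one_S$, where $|S|=s$.

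\begin{proposition}
Fix $s\geq2$ and $k\geq1$, and let $m=2k+s-1$ and $N\geq10m$. Then (\ref{oldhyp}) holds and the right side of (\ref{old}) is at most $\sqrt s\,(5m/N)^k$, whereas
\begin{equation*}
\|x-\mu^k\|_2\geq
\begin{cases}
1,&k<s,\\
(2N)^{-(k-s+1)},&k\geq s.
\end{cases}
\end{equation*}
Consequently, (\ref{old}) fails for all sufficiently large $N$.
\end{proposition}

\begin{IEEEproof}
From $\delta_m\leq1/10$ we get $b_m<3/2$, and so $\rho_m\leq5m/N<1$. This proves the first two assertions. If $k<s$, then $\mu^k$ vanishes at some index of $S$, and the error is at least $1$.

For $k\geq s$, let $a_j$ be the mean of the entries of $x-\mu^j$, so that $a_0=s/N$. For $j\geq1$, (\ref{tune}) reads $x^j=x-a_{j-1}\one$. Hence $w:=x-x^j_{T_j}=x_{T_j^c}+a_{j-1}\one_{T_j}$, and (\ref{feed}) becomes
\begin{equation*}
x-\mu^j=w-\tfrac12(w-\PP w)_{T_j}=x_{T_j^c}+\tfrac12a_{j-1}\one_{T_j}+\tfrac12(\PP w)_{T_j}.
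\end{equation*}
The entries of $\PP$ are positive. By induction, $a_j\geq0$ and all three vectors on the right are entrywise nonnegative. The first of them shows that $a_{s-1}\geq1/N$, since $T_{s-1}$ misses an index of $S$. The second shows that $a_j\geq a_{j-1}/(2N)$ and $\|x-\mu^j\|_2\geq a_{j-1}/2$, since $T_j$ is nonempty. Thus $\|x-\mu^k\|_2\geq a_{k-1}/2\geq(2N)^{-(k-s+1)}$.
\end{IEEEproof}

For instance, with $s=2$, $k=1$ and $N=30$, the error is at least $1$, while (\ref{old}) would bound it by $\sqrt2/2$. With $s=k=2$ and $N=2000$, the error is at least $2.5\times10^{-4}$, while (\ref{old}) would bound it by $2.3\times10^{-4}$. Restricting (\ref{old}) to $k\geq s$ therefore does not repair it.

Letting $N\to\infty$ also shows that the exponent $k-s+1$ in (\ref{delay}) cannot be increased, even if the factor $4$ is replaced by a constant depending on $s$ and $k$.

\section{Conclusion}
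The error bound for thresholding with suboptimal feedbacks follows from one inequality for each of its three operations: tuning, thresholding and feedback. The same argument covers fixed and growing supports, under weaker hypotheses and with smaller constants than in \cite{SLH}. For the adaptive scheme it also accounts for the first $s-1$ iterations, whose contribution cannot in general be omitted.

\end{document}
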